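# Learning the Optimal Repositioning Policy from Censored Demand Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed fleet of vehicles shared among $n$ locations. Demand is independent across periods, arbitrarily correlated across locations, and observed only through sales. Existing guarantees for this model compare the operator with the best base-stock policy, which can itself lose a constant amount per period. We prove that the optimal state-dependent policy can be learned with regret $2^{O(n)}\sqrt T\log^7T$. No convexity, mixing or condition on the costs is needed. The result follows from a theorem for coordinatewise censored systems with arbitrary bounded transition costs. We also prove a lower bound of $2^{\Omega(n)}\sqrt T$ for large $T$, even when every lost sale costs at least as much as any relocation. For long horizons, the minimax regret is therefore $2^{\Theta(n)}\sqrt T$ up to logarithmic factors.

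## 1. Introduction

One-way vehicle sharing moves a fleet away from the places where it is needed. The operator must weigh the cost of moving vehicles against the cost of losing customers. It must also learn demand while doing so, because customers who find no vehicle leave no record.

Jiang, Sun and Shen (2025) model this problem as an average-cost Markov decision process (MDP). They prove that an optimal policy exists. They then use the best base-stock policy as its proxy and justify the substitution in two limiting regimes. Against this proxy they obtain regret $O(n^{2.5}\sqrt T)$ under a cost condition and $\widetilde O(T^{n/(n+1)})$ without it. They ask whether the latter rate is unavoidable.

Outside those regimes the proxy can be poor. Take two locations, each with enough demand for the whole fleet, and let all trips in a period end at one location chosen by a fair coin. Never repositioning is optimal, whereas every base-stock policy moves half of the fleet per period on average. We therefore ask whether the optimal policy itself can be learned, and how fast.

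### 1.1. Main Contributions

Three features make this question difficult.

- The joint demand distribution is not identifiable, because the fleet cannot overstock all locations at once.
- The value function is a possibly nonconvex function of $n-1$ variables. Uniform convergence over such functions puts $n$ in the exponent of $T$.
- Moving to a chosen stock vector has a constant cost. A $\sqrt T$ budget pays for about $\sqrt T$ such experiments, so most exploration must occur along nearly optimal trajectories.

Our results are as follows.

1. **Regret against the optimal policy.** Theorem 2 gives regret $2^{O(n)}\sqrt T\log^7T$ for all costs and demand distributions. In particular, the rate $T^{n/(n+1)}$ is avoidable even against the stronger benchmark.
2. **General censored systems.** Theorem 1 allows any known bounded cost on integer stock vectors, including fixed charges and routing costs. It is polylogarithmic in the numbers of actions and demand values.
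3. **Fundamental limits.** Theorem 3 shows that the coefficient of $\sqrt T$ must be exponential in $n$, even under the cost condition.

These are statistical results. The algorithm solves very large finite problems, including a zero-sum game, and is not computationally efficient.

### 1.2. Related Literature

*Inventory Repositioning.* Benjaafar et al. (2022) characterize optimal discounted policies under a known distribution. The closest work on learning is Jiang, Sun and Shen (2025), whose model and feedback we adopt.

*Learning with Censored Demand.* Huh and Rusmevichientong (2009) and Agrawal and Jia (2022) use convexity to learn base-stock levels. Han et al. (2026) learn the optimal multi-period policy at one location. Wan et al. (2024) compete with optimal policies in MDPs with exogenous inputs. Their regret is polynomial in an effective dimension of the input law, which here can be exponential in $n$ and grows with the discretization. Castiglioni, Lunghi and Marchesi (2026) learn multivariate distribution functions from one-bit queries with a dimension-free exponent. Like us, they proceed one coordinate at a time, but their problem has no state.

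*Techniques.* Lemma 3 adapts anchored iteration with recursive sampling (Lee, Bravo and Cominetti 2025) and truncated updates (Jin et al. 2024) to unevenly covered data. It uses a pessimistic penalty (Jin, Yang and Wang 2021). Our notion of coverage is related to that of Xie et al. (2023). Proposition 1 uses information accounting (Russo and Van Roy 2016), a minimax reduction to Bayesian analysis (Bubeck et al. 2015), and the principle that conditioning on samples removes correlation (Raghavendra and Tan 2012).

## 2. Model

*Inventory Network.* Let $\Delta_{n-1}$ be the probability simplex, $n\ge2$. In period $t$ the operator sees inventory $x_t\in\Delta_{n-1}$ and repositions it to $y_t\in\Delta_{n-1}$. A demand vector $d_t\ge0$ and a row-stochastic trip matrix $P_t$ are then drawn. The pairs $(d_t,P_t)$ are i.i.d. with an unknown law. The operator observes $P_t$ and the sales $s_t=y_t\wedge d_t$, where $\wedge$ is the coordinatewise minimum. Inventory becomes
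$$x_{t+1}=y_t-s_t+P_t^\top s_t .$$

*Cost Structure.* Let $M(y-x)$ be the minimum cost of a flow from $x$ to $y$ with unit costs $c_{ij}\ge0$. Let $l_{ij}\ge0$ be the unit lost-sales costs. After removing a term that no policy affects, the cost of period $t$ is
$$\widetilde C_t=M(y_t-x_t)-\sum_{i,j}l_{ij}P_{t,ij}s_{t,i}.$$
Put $\bar c=\max c_{ij}+\max l_{ij}$. The *cost condition* of Jiang, Sun and Shen is $\sum_iP_{t,ji}(l_{ji}-c_{ij})\ge0$ for all $j$. We do not assume it.

*Regret Definition.* An *informed* policy knows the law and may use any information except the current and future inputs. We define
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\widetilde C_t-\inf_{\pi\text{ informed}}\mathbb E^\pi\sum_{t=1}^T\widetilde C_t .$$

## 3. Benchmark Policy and Learning Setup

### 3.1. Preliminaries of the MDP

We work with a *finite censored system*, to which Appendix C reduces the fleet model.

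There is a finite action set $\mathcal Y$. Each action has a stock vector in $\{0,\dots,K\}^n$, and vector operations on an action refer to this vector. Different actions may share a stock vector. Inputs $\xi_t=(d_t,\omega_t)$ are i.i.d. from an unknown law $\mu$ on a finite set $\Xi=\{0,\dots,K\}^n\times\Omega$. Action $y$ and input $\xi$ produce the observed *record*
$$o(y,\xi)=(y,\;y\wedge d,\;\omega).$$
Period $t$ costs $\psi(o_t,y_{t+1})$, where $\psi$ is any known function with values in $[0,1]$. Regret is again measured against informed policies. Set
$$\Lambda=\log\big(8T(K+2)^n|\mathcal Y||\Omega|\big).$$
All implicit constants are absolute. "With high probability" means with probability at least $1-e^{-2\Lambda}$.

For a function $f$ of records, let $\mathcal Ef(y)=\mathbb Ef(o(y,\xi))$. For $Q:\mathcal Y\to\mathbb R$, define
$$V_Q(o)=\min_{y'}\{\psi(o,y')+Q(y')\},\qquad \mathcal TQ=\mathcal EV_Q,$$
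$$G_Q(o,y')=\psi(o,y')+Q(y')-V_Q(o)\ge0.$$
Telescoping shows that every informed policy satisfies
$$\mathbb E\sum_{t=1}^m\psi(o_t,y_{t+1})=\mathbb E\sum_{t=1}^m\big[G_Q(o_t,y_{t+1})+(\mathcal TQ-Q)(y_t)\big]+\mathbb E[Q(y_1)-Q(y_{m+1})].\tag{1}$$

Since $0\le V_Q-\min Q\le1$, Brouwer's theorem gives a fixed point $Q^*\in[0,1]^{\mathcal Y}$ of $Q\mapsto\mathcal TQ-\min Q$. Thus $\mathcal TQ^*-Q^*$ is a constant $\lambda^*$. Write $G^*=G_{Q^*}\in[0,2]$. By (1),
$$\mathrm{Regret}(T)\le2+\mathbb E\sum_{t=1}^TG^*(o_t,y_{t+1}).\tag{2}$$

For each $\mu$, fix a policy $\pi_\mu$ with $G^*(o,\pi_\mu(o))=0$, and a stationary distribution $\nu_\mu$ of its chain of actions. Write $\nu_\mu(\cdot)$ for expectation under $\nu_\mu$. Let $\langle G\rangle_\mu$ be the stationary mean of $G(o,\pi_\mu(o))$. For every $Q$, (1) gives
$$\lambda^*=\langle G_Q\rangle_\mu+\nu_\mu(\mathcal TQ-Q).\tag{3}$$

### 3.2. Coverage of the Optimal Policy

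Let $\mathcal Z=\{0,\dots,K+1\}^n$. For $A\subseteq[n]$, let $z_A=z_A(d)\in\mathcal Z$ equal $d_i+1$ for $i\in A$ and $0$ elsewhere. The event $z_A\le y$ says that no location in $A$ sells out. It is observable, and it reveals $d_A$. On this event define
$$\partial_Af(y,\xi)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f\big(y,(d_B,y_{B^c}),\omega\big).$$
This depends on $\xi$ only through $(d_A,\omega)$. By Möbius inversion,
$$f(o(y,\xi))=\sum_{A\subseteq[n]}\mathbf 1\{z_A\le y\}\,\partial_Af(y,\xi).\tag{4}$$

For nonempty $A$ with largest element $j$, put $A^-=A\setminus\{j\}$ and $W_A(y,d)=z_{A^-}(d)+y_je_j$. Given a nondecreasing weight $w:\mathcal Z\to[0,1]$, define
$$u_A[w](y)=\mathbb E\big[\mathbf 1\{z_A\le y\}\,w(z_A)\big],\qquad U_A[w](y)=\mathbb E\big[\mathbf 1\{z_{A^-}\le y\}\,w(W_A)\big].$$
The first definition also applies to $A=\emptyset$. Since $z_A\le y$ implies $z_A\le W_A$, we have $u_A[w]\le U_A[w]$.

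The weight will be large where data are scarce. Then $u_A$ measures poorly observed probability mass, which cannot be estimated directly. Its upper bound $U_A$ involves one fewer demand coordinate, and this permits induction on $|A|$.

A *rule* of length $H$ chooses the actions of an $H$-period *episode* deterministically from that episode's earlier records. A *design* is a distribution over such rules. Its *coverage* $\rho(z)$ is the expected fraction of periods with $y\ge z$. For $H\le2\sqrt T$, set
$$\epsilon=1/H,\qquad\theta=\epsilon/L,\qquad C=1600,$$
where the integer $L\ge4$, of size $2^{O(n)}\Lambda^4$, is fixed in Section 5.

**Definition 1.** A design of length $H$ is *good* if
$$\nu_\mu\big(U_A[\theta/(\theta+\rho)]\big)\le C^{|A|}\epsilon\quad\text{for every nonempty }A.$$

## 4. Offline Computation from a Good Design

We first convert dependent trajectories into independent samples. Let $\kappa:\mathcal Z\to[0,1]$. An *ideal sample* has one independent component for each $A\subseteq[n]$. That component draws $\xi\sim\mu$, reveals $(d_A,\omega)$ with probability $\kappa(z_A)$, and is otherwise blank.

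**Lemma 1 (Sampling).** Let $k\le e^{O(\Lambda)}$. By playing between $H$ and $O(\Lambda/\theta+2^nk/H)$ episodes of a design, one can produce $k$ samples and a nonincreasing $\kappa:\mathcal Z\to\{0\}\cup[\theta,1]$ with $\kappa(0)=1/4$. With high probability,
$$w:=\frac{\theta}{\max(\theta,\kappa)}\le\frac{7\theta}{\theta+\rho},$$
and, under a coupling, the samples coincide with ideal samples that are independent given $\kappa$.

From now on $w$ denotes this weight. The next lemma bounds the poorly observed mass using data alone.

**Lemma 2 (Certificates).** Suppose the design is good and $w\le7\theta/(\theta+\rho)$. From $O(\Lambda/(\theta\epsilon))$ ideal samples one can compute functions $\hat u_A:\mathcal Y\to[0,1]$ with $\hat u_\emptyset=\epsilon$ such that, with high probability,
$$u_A[w]\le\hat u_A\quad\text{and}\quad\nu_\mu(\hat u_A)\le24\,C^{|A|}\epsilon\qquad\text{for all }A.\tag{5}$$

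We then solve the optimality equation approximately. The iteration moves slowly and uses each sample once, so it needs no uniform bound over value functions.

Given $Q$, put $g=\min(1,G_Q)$. Call a rule of length $2H$ *safe* if $\sum_{h<2H}g(o_h,y_{h+1})\le2$ on every sample path. Safety can be checked without knowing $\mu$. Rules that always choose an action with $G_Q=0$ are safe.

**Lemma 3 (Planning).** Suppose (5) holds. From $2^{O(n)}\Lambda^3/(\theta\epsilon)$ ideal samples one can compute $Q$ such that, with high probability,
$$\langle g\rangle_\mu\le\gamma:=99(2C+2)^n\epsilon,\tag{6}$$
and every episode with a safe rule adds at most $2^{O(n)}$ to the expected sum in (2).

## 5. Online Repositioning with Tight Regret Guarantee

### 5.1. Learning Challenges and Algorithm Design

To halve $\epsilon$, we need safe rules that cover the unknown optimal policy more thoroughly. Finding them may take about $H$ adaptive attempts. We cannot afford fresh planning data for each attempt, and reusing data risks overfitting. The following proposition is the central step.

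Fix $\kappa$, the functions $\hat u_A$, and $Q$. Let $\mathcal M$ be the set of all laws $\mu$ satisfying (5) and (6), and put $q=2H\lceil3\Lambda\rceil$.

**Proposition 1 (Safe Exploration).** For each nonempty $A$ there is a randomized procedure that reads $O(\Lambda/(\theta\epsilon))$ ideal samples and plays at most $2^{O(n)}\Lambda^3q$ episodes, all with safe rules. Let $N(z)$ count the periods of these episodes with $y\ge z$. For every $\mu\in\mathcal M$, with probability at least $1/4$,
$$\nu_\mu\big(U_A[q/(q+N)]\big)\le400\,C^{|A|-1}\epsilon.\tag{7}$$
The bound on the number of episodes does not depend on $L$.

The proof places a prior on $\mathcal M$ and plans each episode as though inputs were i.i.d. from the posterior mean. Summed over all episodes, the relative entropy of this approximation is only $O(H\Lambda)$. A typical episode therefore behaves as planned up to a small error in probability. That is enough, because safety already bounds its cost.

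Choose $L$ so that $\lceil12\Lambda\rceil$ runs for every nonempty $A$ together use at most $Lq$ episodes.

> **Algorithm 1.** Start with any design of length $1$. For $H=1,2,4,\dots$, run the following phase until $T$ periods have elapsed.
>
> 1. Apply Lemma 1 to the current design. Generate disjoint blocks of samples for all procedures below.
> 2. Compute the $\hat u_A$ by Lemma 2 and $Q$ by Lemma 3.
> 3. For each nonempty $A$, make $\lceil12\Lambda\rceil$ independent runs of the procedure in Proposition 1.
> 4. List the rules played in Step 3, and pad the list to $Lq$ entries with safe rules. The next design is uniform on this list.

### 5.2. Regret Guarantee

**Theorem 1.** In every finite censored system and for every $\mu$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le2^{O(n)}\Lambda^7\sqrt T.$$

**Theorem 2.** In the fleet model, for all costs and $T\ge2$, there is an algorithm such that, for every law of $(d_t,P_t)$ and every initial inventory,
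$$\mathrm{Regret}(T)\le2^{O(n)}\,\bar c\,\sqrt T\log^7T.$$

Each good design produces a good design of twice the length. A phase lasts at least $H^2$ periods and has regret $2^{O(n)}\Lambda^7H$. Appendix C gives the details.

## 6. Discussion and Extension

### 6.1. Lower Bound and Dependence on Network Size

Under the cost condition, regret against base-stock policies is polynomial in $n$. This does not carry over to the optimal policy.

**Theorem 3.** Let $n\ge8$ and $k=\lfloor n/4\rfloor-1$. There are costs $l_{ij}=1$ and $c_{ij}\in\{0,1\}$, which satisfy the cost condition, with the following property. For every $T\ge2^{9k}$ and every algorithm, some i.i.d. law gives
$$\mathrm{Regret}(T)\ge\frac{2^{k/2}\sqrt T}{4096\,k^2}-1.$$

In the construction, each of exponentially many states has a decision that depends on its own high-order demand correlation. One placement of the fleet observes only an exponentially small fraction of these correlations.

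### 6.2. Extension to Constrained Actions

Lead times and similar constraints prevent some actions from being chosen immediately.

**Corollary 1.** Suppose that only a known set of actions is feasible after each record. Suppose also that a known steering policy reaches any prescribed action from any record within $T_0\ge1$ transitions in expectation. Then regret $2^{O(n)}T_0\Lambda^7\sqrt T$ is achievable against all feasible informed policies.

## 7. Conclusion

Censored sales suffice to learn the optimal repositioning policy at the square-root rate in any fixed network. Network size enters through an unavoidable exponential coefficient. The best base of this exponential remains open, as does finding a practical replacement for the game in Proposition 1.

# Supplemental Materials

We use Freedman's (1975) inequality. Suppose a martingale starts at zero, has increments bounded by $R$, and has total conditional variance at most $v$. Then its absolute value never exceeds $2\sqrt{vx}+2Rx$, with probability at least $1-2e^{-x}$. In particular, an average $\hat a$ of $m$ i.i.d. variables in $[0,R]$ with mean $a$ satisfies, with the same probability,
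$$|\hat a-a|\le a/4+6Rx/m.\tag{8}$$
We also use the standard inequality for probability vectors
$$\sum\big(\sqrt a-\sqrt{a'}\big)^2\le\mathrm{KL}(a\,\|\,a').\tag{9}$$

## A. Proofs for Section 4

### A.1. Proof of Lemma 1

Let $m\ge H$ be a sufficiently large constant multiple of $\Lambda/\theta$. Play $m$ episodes and pick a uniformly random period from each. Let $\hat\rho_0(z)$ be the fraction of these periods with $y\ge z$. Set $\kappa=\hat\rho_0/4$ where $\hat\rho_0\ge4\theta$, and $\kappa=0$ elsewhere.

Next form $m$ *tapes*. Each is a concatenation of new independent episodes, which are played when needed. Place a head at a uniformly random position in the first episode of each tape. At draw $t$, choose a tape uniformly, read the record under its head, and advance that head. We make $2^nk$ draws, one for each component of each sample. This takes at most $2m+2^nk/H$ episodes.

Let $\hat\rho_t(z)$ be the fraction of heads whose action satisfies $y\ge z$ just before draw $t$. Given the tape choices, these $m$ actions are independent, and each satisfies $y\ge z$ with probability $\rho(z)$. By (8) and a union bound, with high probability
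$$|\hat\rho_t-\rho|\le\rho/4+\theta/2\quad\text{for all }t\ge0.$$
Where $\hat\rho_0\ge4\theta$, this gives $\rho\ge0.7\hat\rho_0$ and hence $\hat\rho_t\ge0.4\hat\rho_0$. Thus $\hat\rho_t\ge\kappa$ everywhere. It also gives $\rho\le6\max(\theta,\kappa)$, which proves the bound on $w$.

Suppose draw $t$ is for component $A$. If its record shows $z_A\le y$, output $(d_A,\omega)$ with probability $\min\{1,\kappa(z_A)/\hat\rho_t(z_A)\}$. In all other cases output a blank.

Condition on the earlier draws and on the actions under the heads. The input under each head still has law $\mu$. So, whenever $\hat\rho_t\ge\kappa$, the output equals $(d_A,\omega)$ with conditional probability exactly $\mu(d_A,\omega)\kappa(z_A)$. From the first time this inequality fails, replace the outputs by ideal ones. This gives the coupling. ∎

### A.2. Proof of Lemma 2

Write $u_A,U_A$ for $u_A[w],U_A[w]$. Let $U_A^+$ be the expectation defining $U_A$, restricted to the event $\kappa(z_{A^-})>0$. Off this event $w(z_{A^-})=1$, so
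$$u_A\le U_A\le U_A^++u_{A^-}.$$
Let $\hat U_A(y)$ be the sample average of
$$\mathbf 1\{\text{component }A^-\text{ is revealed and }z_{A^-}\le y\}\,\frac{w(W_A(y,d))}{\kappa(z_{A^-})}.$$
This variable lies in $[0,1/\theta]$ and has mean $U_A^+(y)$. By (8), with high probability $|\hat U_A-U_A^+|\le(U_A^++\epsilon)/2$ for all $A$ and $y$. Define
$$\hat u_\emptyset=\epsilon,\qquad\hat u_A=\min\{1,\ \hat u_{A^-}+2\hat U_A+\epsilon\}.$$
Since $u_\emptyset=4\theta\le\epsilon$, induction gives $u_A\le\hat u_A$.

Also $\hat u_A\le\hat u_{A^-}+3U_A+2\epsilon$ and $\nu_\mu(U_A)\le7C^{|A|}\epsilon$. The second part of (5) follows by induction, because $24C^{a-1}+21C^a+2\le24C^a$ for $a\ge1$. ∎

### A.3. Proof of Lemma 3

Put $\hat u=\sum_A\hat u_A\ge\epsilon$ and $b=2^{n+1}\hat u$. Then $1+b\le b_0:=1+2\cdot4^n$. Define
$$J=\frac{2^{c_1n}\Lambda^2}{\theta\epsilon},\qquad\delta=\frac{b_0}{J},\qquad\beta_t=1-(1+1/J)^{-t},$$
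where $c_1$ is a large constant. In particular $\delta\le\epsilon$. Choose $t^*=O(J\Lambda)$ with $1-\beta_{t^*}\le\epsilon/b_0$. The $t$-th sample gives the linear estimator
$$\hat{\mathcal E}_tf(y)=\sum_A\mathbf 1\{\text{component }A\text{ is revealed and }z_A\le y\}\,\frac{\partial_Af(y,\xi)}{\kappa(z_A)},$$
where each term uses the input of its own component.

*The iteration.* Start from $Q_0=Q_1=0$, $a_0=0$, $f_0=0$ and $S_0=0$. For $t=1,\dots,t^*$, set
$$\begin{aligned}
a_t&=a_{t-1}+(\beta_t-\beta_{t-1})\min Q_{t-1},\\
f_t&=\beta_t(V_{Q_t}+b)-a_t,\\
S_t&=S_{t-1}+\hat{\mathcal E}_t(f_t-f_{t-1}),\\
Q_{t+1}(y)&=\text{the point of }[Q_t(y),Q_t(y)+\delta]\text{ nearest to }S_t(y).
\end{aligned}$$
In $f_t$, the penalty $b$ is evaluated at the action of the record. The function $f_t$ is determined before sample $t$ is read.

We have $0\le V_{Q_t}-V_{Q_{t-1}}\le\delta$ and $\beta_t-\beta_{t-1}=(1-\beta_t)/J$. Therefore
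$$f_t-f_{t-1}=\beta_t(V_{Q_t}-V_{Q_{t-1}})+\frac{1-\beta_t}{J}\big(V_{Q_{t-1}}-\min Q_{t-1}+b\big)\in[0,\delta].\tag{10}$$

*Estimation error.* Let $\widetilde{\mathcal E}$ be the mean of $\hat{\mathcal E}_t$. By (4), it omits from $\mathcal E$ only the terms with $\kappa(z_A)=0$, and these have $A\ne\emptyset$. For fixed $y$, the values of $f_t$ lie in an interval of length one, so these terms have $|\partial_Af_t|\le2^n$. Hence $|\widetilde{\mathcal E}f_t-\mathcal Ef_t|\le2^n\hat u$.

For each $y$, the process $S_t(y)-\widetilde{\mathcal E}f_t(y)$ is a martingale. By (10), its increments are bounded by $2\cdot3^n\delta/\theta$. The components are independent, and $1/\kappa=w/\theta$ where $\kappa>0$. Its total conditional variance is therefore at most
$$t^*4^n\delta^2\hat u(y)/\theta=2^{O(n)}\Lambda\hat u(y)/(J\theta).$$
For large $c_1$, Freedman's inequality bounds the martingale by $\hat u(y)$ for all $t$ and $y$, with high probability. On this event $|S_t-\mathcal Ef_t|\le b$.

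*Tracking.* We claim that $|Q_{t+1}-\mathcal Ef_t|\le b$. This holds for $t=0$. By (10) and induction, the point $(Q_t+\mathcal Ef_t-\mathcal Ef_{t-1})(y)$ lies in the permitted interval and within $b(y)$ of $\mathcal Ef_t(y)$. The projection $Q_{t+1}(y)$ lies between that point and $S_t(y)$, which proves the claim.

Let $Q=Q_{t^*}$, so that $|Q-\mathcal Ef_{t^*}|\le b+\epsilon$. With $\lambda_0=a_{t^*}+(1-\beta_{t^*})\min Q$, we have
$$\mathcal TQ+b-\lambda_0-\mathcal Ef_{t^*}=(1-\beta_{t^*})(\mathcal TQ-\min Q+b)\in[0,\epsilon].$$
Thus $\lambda=\lambda_0+2\epsilon$ satisfies
$$\lambda-2b-3\epsilon\le\mathcal TQ-Q\le\lambda.\tag{11}$$

*Consequences.* At a minimizer of $Q-Q^*$, monotonicity of $\mathcal T$ gives $\mathcal TQ-Q\ge\lambda^*$. Hence $\lambda\ge\lambda^*$. By (3), (5) and (11),
$$\langle G_Q\rangle_\mu+(\lambda-\lambda^*)\le2\nu_\mu(b)+3\epsilon\le\gamma.$$
This proves (6) and shows that $\lambda\le\lambda^*+\gamma$.

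By (11), the span $\mathrm{sp}(Q)=\max Q-\min Q$ is $2^{O(n)}$. Moreover $G_Q\le(1+\mathrm{sp}(Q))g$. Apply (1) with both $Q$ and $Q^*$ to the $2H-1$ internal transitions of a safe episode. This gives
$$\mathbb E\sum G^*\le2(1+\mathrm{sp}(Q))+2H\gamma+\mathrm{sp}(Q)+1=2^{O(n)}.$$
The transition into the next episode adds at most $2$. ∎

## B. Proof of Proposition 1

There are finitely many deterministic procedures with the stated budgets. It suffices to achieve success probability $1/4$ under each finitely supported prior on $\mathcal M$. The minimax theorem then gives, for each finite subset of $\mathcal M$, a mixture of procedures that works for all its members. The mixtures that work for a given $\mu$ form a closed subset of a simplex. By compactness, one mixture works for all of $\mathcal M$.

Fix such a prior and draw $\mu$ from it. Given $\mu$, draw an auxiliary pair $(Y,\xi^\dagger)\sim\nu_\mu\otimes\mu$, independently of all data. This pair is never observed. Let $\mathcal F$ be the current history of samples and records. Let $\bar\nu$ and $\bar\mu$ be the laws of $Y$ and $\xi^\dagger$ given $\mathcal F$, and let $I_{\mathcal F}$ denote mutual information under the conditional law.

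The procedure repeats Steps 1–3. Steps 4 and 5 bound its duration.

### Step 1. Making $Y$ and $\xi^\dagger$ nearly independent

Read ideal samples as long as $I_{\mathcal F}(Y;\text{next sample})>\theta\epsilon$. The entropy of $Y$ is at most $\Lambda$. By the chain rule, the expected number of samples read in the whole procedure is at most $\Lambda/(\theta\epsilon)$.

When reading pauses, fix $B\subseteq[n]$. Let $a(y,d_B,\omega)$ be the conditional law of $(Y,d_B^\dagger,\omega^\dagger)$, and let $a'=\bar\nu(y)\bar\mu(d_B,\omega)$. Applying (9) to component $B$ gives
$$\sum\kappa(z_B)\big(\sqrt a-\sqrt{a'}\big)^2\le\theta\epsilon.$$
Pointwise,
$$|a-a'|\le\frac{\kappa(z_B)}\theta\big(\sqrt a-\sqrt{a'}\big)^2+w(z_B)(a+a').$$
This is trivial if $\kappa(z_B)=0$, and otherwise follows from the arithmetic–geometric mean inequality.

Every law in $\mathcal M$ satisfies (5), and $u_B$ is linear in the law. So the sums of $wa$ and of $wa'$ over $\{z_B\le y\}$ are each at most $\bar\nu(\hat u_B)\le24C^{|B|}\epsilon$. Therefore
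$$D_B:=\sum_{z_B\le y}|a-a'|\le50\,C^{|B|}\epsilon.\tag{12}$$

### Step 2. An exploration reward

Using the current counts $N$, define
$$v=\frac q{q+N},\qquad p(z)=\Pr\big(z_{A^-}(d^\dagger)\le Y,\ W_A(Y,d^\dagger)=z\mid\mathcal F\big),\qquad\Phi=\sum_zp(z)v(z).$$
Thus $\Phi$ is the posterior mean of the left side of (7). **Stop** if $\Phi\le100C^{|A|-1}\epsilon$. Otherwise define the reward
$$r(y)=\Phi^{-1}\sum_{z\le y}p(z)v(z)^2\in[0,1].$$
We show that
$$\bar\nu(r)\ge\tau:=\epsilon/\Lambda.\tag{13}$$

Define $\bar p$ like $p$, but under $\bar\nu\otimes\bar\mu$. Let $\bar\rho(z)=\bar\nu\{y:y\ge z\}$ and $j=\max A$. For a possible value $z'$ of $z_{A^-}$ and $0\le s\le K$,
$$\bar p(z'+se_j)=\bar\mu(z_{A^-}=z')\big[\bar\rho(z'+se_j)-\bar\rho(z'+(s+1)e_j)\big].$$
Summing first over $s$ and then over $z'$ gives
$$\sum_z\frac{\bar p(z)}{\bar\rho(z)+\tau}\le\int_0^1\frac{dt}{t+\tau}\le2\Lambda.$$
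By (12), $\|p-\bar p\|_1\le D_{A^-}\le\Phi/2$. Hence $\Phi/2\le\sum\min(p,\bar p)v\le\sum\sqrt{p\bar p}\,v$. By Cauchy–Schwarz,
$$\Phi^2/4\le2\Lambda\sum pv^2(\bar\rho+\tau)\le2\Lambda\Phi\big(\bar\nu(r)+\tau\big).$$
Since $\Phi>100\epsilon$, this proves (13).

### Step 3. A safe rule for the mean model

Let $O=o(Y,\xi^\dagger)$ and $Y'=\pi_\mu(O)$. Given $\mathcal F$, stationarity shows that $Y'$ has law $\bar\nu$. By (6), $g(O,Y')$ has mean at most $\gamma$.

Let $\bar O$ be a record generated from $\bar\nu\otimes\bar\mu$. By (4), the laws of $O$ and $\bar O$ are within total variation $\sum_B2^{|B|}D_B$. Couple $\bar O$ with $(O,Y')$ so that $\Pr(\bar O\ne O)$ is at most this sum. Let $\bar\pi(\cdot\mid o)$ be the law of $Y'$ given $\bar O=o$, defined arbitrarily off the support.

In the *mean model*, inputs are i.i.d. from $\bar\mu$. There, $\bar\nu$ is exactly stationary under $\bar\pi$. By (12), the stationary mean of $g$ is at most
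$$\Gamma:=\gamma+50(1+2C)^n\epsilon=2^{O(n)}\epsilon.$$

For a starting action $y_1$, consider the following episode of length $2H$. Follow $\bar\pi$ while the accumulated $g$ is below $1$, and afterwards choose actions with $g=0$. This is a mixture of safe rules. Let $R=\sum_{h\le2H}r(y_h)$. Let $\eta^*$ be the largest value of $\mathbb E\min(1,R)$ in the mean model over starting actions.

To bound $\eta^*$, cut a stationary trajectory of $\bar\pi$ into segments. End each segment when its sum of
$$r(y_h)+g(o_h,y_{h+1})+1/(2H)$$
first reaches $1$. A segment has length at most $2H$ and reward less than $2$. Its actions are distributed as an initial part of the episode above. By the strong Markov property, its conditional expected reward is at most $2\eta^*$.

The expected number of segments begun by time $t$ is at most $1+t(\bar\nu(r)+\Gamma+\epsilon)$. Hence
$$t\,\bar\nu(r)\le2\eta^*\big[1+t(\bar\nu(r)+\Gamma+\epsilon)\big].$$
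Letting $t\to\infty$ and using (13) gives
$$\eta^*\ge\eta:=\frac{\tau}{2(\tau+\Gamma+\epsilon)}\ge\frac{2^{-O(n)}}\Lambda.$$
**Play** the episode with the best starting action, update $N$, and return to Step 1.

### Step 4. Comparison with the real episode

Let $\bar\mu_h$ be the posterior law of $\xi^\dagger$ after $h$ periods of the episode. It is also the predictive law of the next real input. The real and mean-model episodes choose actions by the same kernels. By the chain rule and data processing, the relative entropy of the real episode with respect to the mean-model episode is at most
$$\sum_{h<2H}\mathbb E\big[\mathrm{KL}(\bar\mu_h\|\bar\mu)\mid\mathcal F\big]\le2H\,I_{\mathcal F}(\xi^\dagger;\text{episode}).$$
Combining (9) with $a\le2a'+2(\sqrt a-\sqrt{a'})^2$ gives
$$\mathbb E[\min(1,R)\mid\mathcal F]\ge\eta/2-2H\,I_{\mathcal F}(\xi^\dagger;\text{episode}).\tag{14}$$
Over the whole procedure, these information terms have expected sum at most $\log|\Xi|\le\Lambda$.

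### Step 5. Bounding the total reward

Put $\alpha=1-1/\Lambda\ge1/2$ and $\Psi=\sum_z(p(z)v(z))^\alpha$. By concavity, $\Psi\le|\mathcal Z|^{1/\Lambda}\Phi^\alpha$. Since $|\mathcal Z|/\epsilon\le e^\Lambda$, we have $\Psi\le e$ always, and $\Psi\le e\Phi$ whenever an episode starts.

Use primes for values after an episode. Let $m(z)\le2H\le q$ count its periods with $y\ge z$. Then
$$\frac{v'}v=\frac1{1+mv/q}\le1-\frac{mv}{2q}.$$
Where $p>0$, the weighted arithmetic–geometric mean inequality gives
$$\Big(\frac{p'v'}{pv}\Big)^\alpha\le\Big(\frac{p'}p\Big)^\alpha\Big(\frac{v'}v\Big)^{1-\alpha}\le\alpha\frac{p'}p+(1-\alpha)\Big(1-\frac{mv}{2q}\Big).$$
Where $p=0$, also $p'=0$ almost surely. Now $\mathbb E[p'\mid\mathcal F]=p$, $(pv)^\alpha\ge pv$, and $\sum_zpv^2m=\Phi R$. Therefore
$$\mathbb E[\Psi'\mid\mathcal F]\le\Psi-\frac{\Phi}{2q\Lambda}\mathbb E[R\mid\mathcal F].$$

Since $\epsilon+\Psi\le4\Phi$, Jensen's inequality shows that an episode lowers $\log(\epsilon+\Psi)$ in expectation by at least $\mathbb E[R\mid\mathcal F]/(8q\Lambda)$. Reading a sample cannot raise it in expectation, because it is concave in $p$. Its range has length at most $\log(1+e/\epsilon)\le\Lambda$. The expected total reward is thus at most $8q\Lambda^2$.

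By (14), the expected number of episodes is at most
$$(2/\eta)(8q\Lambda^2+2H\Lambda)\le2^{O(n)}\Lambda^3q.$$

Truncate the procedure if the number of samples or of episodes would exceed four times its expected bound. By Markov's inequality, each truncation has probability at most $1/4$. When the untruncated procedure stops, the posterior mean of the left side of (7) is at most a quarter of the right side. So (7) fails there with probability at most $1/4$. The truncated procedure therefore succeeds with probability at least $1/4$. ∎

## C. Proofs of the Regret Bounds

### C.1. Proof of Theorem 1

Phase $H$ lasts at least $H^2$ periods, so only phases with $H\le2\sqrt T$ begin. Since $G^*\ge0$, we may bound (2) by completing the last phase.

The initial design is good because $U_A\le1$. Suppose the design of length $H$ is good. Apart from probability $O(e^{-2\Lambda})$, the conclusions of Lemmas 1–3 hold, so $\mu\in\mathcal M$. The chance that all runs fail for some $A$ is at most $2^n(3/4)^{12\Lambda}\le e^{-2\Lambda}$. Otherwise (7) holds for every $A$, with $N$ the total count in Step 3 of the algorithm.

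Let $\rho_k(z)$ be the coverage of the $k$-th rule played in that step. Let $X_k(z)\in[0,1]$ be the realized fraction of its periods with $y\ge z$. Then $\exp\sum_k(X_k-2\rho_k)$ is a supermartingale. With high probability, for all $z$,
$$N(z)\le4H\sum_k\rho_k(z)+q\le2q\,\rho'(z)/\theta'+q,$$
where $\rho'$ is the coverage of the new design and $\theta'=1/(2HL)$. Thus $\theta'/(\theta'+\rho')\le2q/(q+N)$. By (7),
$$\nu_\mu\big(U_A[\theta'/(\theta'+\rho')]\big)\le800\,C^{|A|-1}\epsilon=C^{|A|}\epsilon/2.$$
So the new design is good.

Phase $H$ uses $2^{O(n)}\Lambda^3LH^2$ samples, and hence $2^{O(n)}\Lambda^7H$ episodes. Each rule is selected before its inputs are drawn, so we may charge it the expected sum of $G^*$ over its internal transitions, plus $2$. If no failure occurs, each charge is $2^{O(n)}$. Indeed, every rule either has length one or was safe in the phase that produced it. The charges sum to $2^{O(n)}\Lambda^7\sqrt T$.

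Some failure occurs with probability $O(\Lambda e^{-2\Lambda})=O(1/T)$. The total charge never exceeds $2^{O(n)}\Lambda^7T$, so failures do not affect the bound. ∎

### C.2. Proof of Theorem 2

Define
$$\psi_0(y,s,P,y')=M(y'-y+s-P^\top s)-\sum_{i,j}l_{ij}P_{ij}s_i.$$
Its values lie in an interval of length $\bar c$. The sums $\sum_{t\le T}\psi_0(y_t,s_t,P_t,y_{t+1})$ and $\sum_{t\le T}\widetilde C_t$ differ by at most $\bar c$.

Take $K=T$ and measure stock in units of $1/K$. Let $\mathcal Y$ be the grid points of $\Delta_{n-1}$. Round $d\wedge\mathbf 1$ down to the grid, and round each row of $P$ to a nearest point of $\mathcal Y$, so that $\Omega=\mathcal Y^n$. For a grid action, sales under rounded demand equal the actual sales rounded down. The rounded record is therefore observable. Rescaling $\psi_0$ to $[0,1]$ gives a finite censored system with $\Lambda=O(n^2\log T)$.

The function $M$ is subadditive and satisfies $M(v)\le\bar c\|v\|_1$. Rounding all arguments therefore changes $\psi_0$ by $O(n\bar c/T)$. This bounds the rounding error of the learner. It also turns any informed fleet policy, by rounding its actions, into an informed policy of the finite system with total error $O(n\bar c)$. Theorem 1 now applies, and powers of $n$ are absorbed in $2^{O(n)}$. ∎

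### C.3. Proof of Corollary 1

Allow infeasible moves at cost $T_0$, and apply Theorem 1 after rescaling. Carry out each such move by steering, and discard the intermediate records. The retained inputs remain i.i.d. The first $T$ simulated transitions occupy at least $T$ real ones, and their expected real cost is at most their expected simulated cost. Finally, the optimal simulated cost is at most the optimal feasible cost. ∎

## D. Proof of Theorem 3

*Construction.* There are $4k$ *test* locations, two locations $\alpha$ and $\beta$, and a *meter*. The remaining locations are *sinks*. Moves between $\alpha$ and $\beta$ are free, and all other moves cost $1$ per unit. Since $l_{ij}=1$, a period costs its repositioning cost minus its total sales.

Put $a=1/(2k+1)$, $h=\lceil k/2\rceil$ and $\delta=2^{k/2}/(4\sqrt T)$. Let $S$ range over the $k$-subsets of test locations. For $u\in[0,a]$, let $v_S(u)$ place $2a$ at each location of $S$, $u$ at $\alpha$, and $a-u$ at $\beta$. An instance is given by signs $\sigma_S\in\{\pm1\}$. Periods are of two types.

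- A *shuffle period* has probability $3/4$. All demands are $1$, and every row of $P$ equals $v_S(0)$ for one uniformly random $S$.
- A *test period* has probability $1/4$. It draws $(\varsigma,\zeta)\in\{\pm1\}\times\{0,1\}^{4k}$ with density
$$1+\delta\varsigma\sum_S\sigma_S(-1)^{\sum_{i\in S}\zeta_i}$$
relative to the uniform law. This density is at least $1/2$ because $T\ge2^{9k}$.

In a test period, demand at test location $i$ is $a$ if $\zeta_i=0$ and $1$ otherwise. Demand is $1$ at $\alpha$ and $\beta$, $(k+h)a$ at the meter, and $0$ at the sinks. Trips from test locations end at the meter. So do trips from $\alpha$ if $\varsigma=1$, and from $\beta$ if $\varsigma=-1$. All other trips end at a fixed sink.

*The optimal policy.* Let $s_r(y)$ be the expected total sales in the $r$-th of consecutive test periods started from $y$ without repositioning. Put
$$Q_\sigma(y)=-\sum_{r\ge1}4^{-r}s_r(y),\qquad V_\sigma(x)=\min_y\{M(y-x)+Q_\sigma(y)\}.$$
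The dynamics are monotone and preserve total stock. Comparing with $y\wedge y'$ gives $|s_r(y)-s_r(y')|\le\frac12\|y-y'\|_1$, so
$$|Q_\sigma(y)-Q_\sigma(y')|\le\tfrac16\|y-y'\|_1.$$
Also $M(y-x)=\min_{x^\circ}\frac12\|y-x^\circ\|_1$, where $x^\circ$ ranges over redistributions of $x$ between $\alpha$ and $\beta$. It follows that $V_\sigma(x)=\min_{x^\circ}Q_\sigma(x^\circ)$.

After a test period, $\alpha$ and $\beta$ are empty, so $V_\sigma=Q_\sigma$ at the new state. In a shuffle period, total sales and the new state do not depend on $y$. Hence, for a constant $\lambda$,
$$\mathbb E[-\text{sales}+V_\sigma(x_{t+1})\mid y_t=y]=\lambda+Q_\sigma(y).$$
Let $G_\sigma(x,y)=M(y-x)+Q_\sigma(y)-V_\sigma(x)\ge0$. Telescoping and comparing with a policy that has $G_\sigma=0$ gives
$$\mathrm{Regret}(T)\ge\mathbb E\sum_{t\le T}G_\sigma(x_t,y_t)-1.\tag{15}$$

*The cost of an unknown sign.* Start consecutive test periods from $v_S(u)$. In the first, let $B=\sum_{i\in S}\zeta_i$, and let $u'\in\{u,a-u\}$ be the amount sent from $\{\alpha,\beta\}$ to the meter. The meter then holds $(k+B)a+u'$. Raising $u'$ raises sales one for one in the second period if $B<h$, and in the third period otherwise. Since $\mathbb E\varsigma=0$, the function $Q_\sigma(v_S(u))$ is affine in $u$ with slope
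$$-\frac3{64}\,\mathbb E[\varsigma\mathbf 1\{B<h\}]=(-1)^h\,\frac3{64}\,\delta\sigma_S\,2^{-k}\binom{k-1}{h-1}.$$
Its absolute value is at least $3\delta/(128k)$.

Let $\sigma^S$ be $\sigma$ with the sign of $S$ flipped, and let $x=v_S(0)$. For any $y$, choose $x^\circ$ attaining $M(y-x)$. This choice does not depend on $\sigma$, and $G_\sigma(x,y)\ge Q_\sigma(x^\circ)-V_\sigma(x)$. Since $a\ge1/(3k)$,
$$G_\sigma(x,y)+G_{\sigma^S}(x,y)\ge\frac\delta{128k^2}.\tag{16}$$

*Information.* A test period reveals only $\varsigma$ and the bits in $D=\{i\le4k:y_i>a\}$, and $|D|\le2k$. Flipping $\sigma_S$ changes their law only if $S\subseteq D$. In that case the relative entropy is at most the $\chi^2$ divergence, which is at most $8\delta^2$. The fraction of sets $S$ contained in $D$ is at most $\binom{2k}k/\binom{4k}k\le2^{-k}$.

Average over uniform $\sigma$ and $S$. By the chain rule, the relative entropy between the histories under $\sigma$ and $\sigma^S$ has mean at most $8\delta^2T2^{-k}=1/2$. By Pinsker's inequality, their total variation distance has mean at most $1/2$.

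Each period $t\ge2$ follows a shuffle period with probability $3/4$. That shuffle is independent of the earlier history and carries no information about $\sigma$. By (16), the mean of $G_\sigma(x_t,y_t)$ is at least
$$\frac34\cdot\frac12\cdot\Big(1-\frac12\Big)\cdot\frac\delta{128k^2}.$$
Summing over $T-1\ge2T/3$ periods gives $\delta T/(1024k^2)=2^{k/2}\sqrt T/(4096k^2)$. By (15), some $\sigma$ attains the stated regret. ∎
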